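# Rates of Estimation in Semiparametric GARCH(1,1)-in-Mean Models with a Linear Premium

Claude

*Autonomous unpublished manuscript*

**Abstract**

Drost and Klaassen (1997) obtained efficiency bounds and adaptive estimators for a GARCH model whose risk premium is proportional to the conditional standard deviation. We ask what replaces these bounds if the premium is proportional to the conditional variance. We treat the stationary GARCH(1,1) case with a positive premium, no intercept in the mean, and a compact parameter set. The innovations have an unknown, positive, Hölder continuous density and satisfy a Cramér condition that admits integrated GARCH and Cauchy errors.

The answer depends on the Lyapunov exponent $\lambda$ of the variance filter. If $\lambda<0$, the optimal error is $\exp\{-(c_*+o(1))\log^2 n\}$, with an explicit constant $c_*$. If $\lambda=0$, its logarithm has exact order $-\sqrt n$. One estimator, which does not use the innovation density, attains both bounds. If $\lambda>0$, no more than a power of $n$ is possible. We attain $n^{-2+\eta}$ for each $\eta>0$, and show that the exponent 2 is optimal for normal innovations and a large premium.

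*Keywords:* GARCH in mean, semiparametrics, adaptivity, invertibility, rates of convergence.

## 1 Introduction.

Asset pricing theory suggests that the expected excess return on the market is proportional to its conditional variance [cf. Merton (1973)]. The GARCH-in-mean model, which goes back to Engle, Lilien, and Robins (1987), is the usual time-series form of this relation. The innovation distribution is seldom known, so one wants to estimate the model semiparametrically.

Drost and Klaassen (1997) [henceforth DK(1997)] solve this problem for a closely related model. They prove local asymptotic normality (LAN), derive a Convolution Theorem, and construct adaptive estimators of the autoregression parameters. Their premium is proportional to the conditional standard deviation, and their variance equation is driven by the observed returns. They remark that risk aversion is more pronounced in the original model. We ask what this difference does to the efficiency bound. How accurately can the original model be estimated, and does it help to know the innovation density?

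The literature we know of is concerned with $\sqrt n$-asymptotics. Conrad and Mammen (2016) develop a quasi-likelihood theory for GARCH-in-mean models, and point out that it does not cover all standard mean functions. Hafner and Kyriakopoulou (2021) describe the theory for the linear premium as incomplete and turn to exponential GARCH. Christensen, Dahl, and Iglesias (2012) let the observed returns drive the variance. The underlying difficulty is invertibility, i.e. stability of the filter that computes conditional variances from the data [see Straumann and Mikosch (2006), Sorokin (2011), and Wintenberger (2013)].

We show that $\sqrt n$ is the wrong scale for the linear premium. Consider the stationary GARCH(1,1) model with a positive premium and no intercept, under Assumptions A–C below: a Cramér condition, a positive Hölder density, and a compact parameter set. Let $\lambda$ be the Lyapunov exponent of the filter at the true parameter.

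| Filter | Optimal value of $\log(1/\text{error})$ |
|---|---|
| invertible, $\lambda<0$ | $(c_*+o(1))\log^2 n$, with $c_*$ given in (2.3) |
| critical, $\lambda=0$ | of exact order $\sqrt n$ |
| non-invertible, $\lambda>0$ | between $(2-o(1))\log n$ and $O(\log n)$ |

In the last case the value is $(2+o(1))\log n$ for normal innovations and a large premium. The impossibility results are local minimax bounds and hold even if the innovation density is known. The estimators converge as stated at every parameter value in the respective regime, and they do not use this density. Thus estimation is most accurate exactly where invertibility is lost.

The reason is that the slope of the filter grows like the conditional standard deviation. A burst of volatility magnifies an error by a factor whose logarithm is about half the area under the log-variance path. In $n$ observations the largest area has order $\log^2n$. A slightly wrong parameter therefore makes the filter explode. In the critical case, ordinary fluctuations of the cumulated log-slopes take over. In the non-invertible case, the unobserved initial variance can compensate for a sufficiently small change of the parameter.

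Several ingredients have a history. The tail of the area under a random walk excursion is studied by Duffy and Meyn (2014) and Perfilev and Wachtel (2018), and $c_*$ is a transform of their exponent. We prove the versions that we need. Backward construction of a nearby orbit is the shadowing method of dynamical systems [cf. Hammel, Yorke, and Grebogi (1987)]. For deterministic chaotic maps observed with noise, Berliner (1991) describes the irregularity of the likelihood, and Hung (1995) observes that a few stretches of data carry most of the information on a parameter. The rate $n^{-2}$ is familiar from i.i.d. models with an inverse square root singularity [Ibragimov and Has'minskii (1981), Chapter VI].

Section 2 states the model and the lower bounds, and Section 3 constructs the estimators. Section 4 concludes. The proofs are given in the Appendix.

## 2 Model and Lower Bounds.

Let $\{\xi_t:t\in\mathbb Z\}$ be i.i.d. with density $f$, and let $\alpha,\beta,\delta>0$. Consider

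$$z_t=\delta h_t+y_t,\qquad y_t=h_t^{1/2}\xi_t,\qquad h_{t+1}=1+\beta h_t+\alpha y_t^2. \tag{2.1}$$

We do not standardize $f$. So the location and scale parameters of DK(1997) are part of $f$, and putting $\delta=0$ gives their model. With $a=\alpha\delta$, the premium $m_t=\delta h_t$ satisfies

$$m_{t+1}=\delta+\beta m_t+a(z_t-m_t)^2. \tag{2.2}$$

We call (2.2) the filter and work with $\theta=(\delta,\beta,a)'$. All rates carry over to $(\alpha,\beta,\delta)$. The true value is $\theta_0$, and we write $A_t=\beta_0+\alpha_0\xi_t^2$ and $\Lambda(s)=\log EA_t^s$.

ASSUMPTION A  There is a $\kappa>0$ with $\Lambda(\kappa)=0$.

ASSUMPTION B  The density $f$ is positive and uniformly Hölder continuous, of some positive order, on $\mathbb R$.

By convexity, $\Lambda<0$ on $(0,\kappa)$ and $E\log A_t<0$. Hence $\beta_0<1$, and (2.1) has a stationary solution for all $\theta$ near $\theta_0$ [Nelson (1990)]. For normal and Student innovations, including Cauchy, Assumption A is equivalent to $E\log A_t<0$. Integrated GARCH is the case $\kappa=1$. Hölder continuity follows from finite Fisher information for location, which DK(1997) assume.

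We observe only $z_1,\dots,z_n$, taken from the stationary solution. Their law is $P_\theta^n$, with $f$ fixed, and $\|\cdot\|$ denotes total variation. Define

$$\Gamma=-\int_0^\kappa\log E(\beta_0+\alpha_0\xi^2)^s\,ds,\qquad c_*=\frac1{8\Gamma}. \tag{2.3}$$

The slope of the filter along the true path and its Lyapunov exponent are

$$B_t=\beta_0-2a_0y_t,\qquad \lambda=E\log|B_t|. \tag{2.4}$$

**Theorem 2.1 (Lower Bounds)** *Let Assumptions* A *and* B *hold, and choose $r_n$ as follows.*

(i) *If $\lambda<0$, let $r_n=\exp\{-(c_*+\epsilon)\log^2n\}$, for any $\epsilon>0$.*

(ii) *If $\lambda=0$, let $r_n=\exp\{-M_n\sqrt n\}$, for any $M_n\to\infty$.*

(iii) *If $\lambda>0$, let $r_n=n^{-\gamma}$, for a sufficiently large $\gamma=\gamma(\theta_0,f)$. If $f$ is normal and $\delta_0$ exceeds a threshold depending on $(\alpha_0,\beta_0,f)$, any $\gamma>2$ may be taken.*

*Then*

$$\sup_{|\theta-\theta_0|\le r_n}\|P^n_\theta-P^n_{\theta_0}\|\to0. \tag{2.5}$$

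*Consequently, all estimators $T_n$, including those that use $f$, satisfy*

$$\liminf_{n\to\infty}\sup_{|\theta-\theta_0|\le r_n}P^n_\theta(|T_n-\theta|\ge r_n/2)\ge\tfrac12 .$$

We add three comments.

**I.** All three cases occur. Fix $\alpha_0$, $\beta_0$, and $f$. The law of $y_t$ does not depend on $\delta_0$, and it has a bounded density and a fractional moment. So $\lambda$ is continuous in $\delta_0$, negative for small $\delta_0$, and positive for large $\delta_0$. The constant $c_*$ does not depend on $\delta_0$.

**II.** The bounds (i) and (iii) can be beaten only on a Lebesgue null set of parameters. Put $g_n(\theta)=P^n_\theta(|T_n-\theta|<r_n/2)$ and fix a unit vector $u$. Let $V$ be a bounded measurable set of parameters at which both (2.5) and $g_n(\theta)\to1$ hold. On $V$ we have $g_n(\theta+r_nu)\to0$. The integrals of $g_n(\theta)$ and $g_n(\theta+r_nu)$ over $V$ differ by at most the measure of $V\triangle(V+r_nu)$, which tends to zero. Hence $V$ is null. Apply this to $r_n=\exp(-q\log^2n)$ and $r_n=n^{-q}$ with $q$ rational.

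**III.** DK(1997) let the statistician observe $h_1$. In that setting their LAN Theorem fails for (2.1), whatever the sign of $\lambda$. Take $\theta_n=\theta_0+n^{-1/2}u$ and run the filter at $\theta_n$ from $\delta_nh_1$. Under $\theta_n$ it returns the true premium, whose maximum grows at most polynomially in $n$. Under $\theta_0$ it exceeds $\exp\{(\log n)^{3/2}\}$ with probability tending to one, by Proposition A.5. The two laws are asymptotically singular.

## 3 Adaptive Estimators.

Our estimators need neither a preliminary estimator nor an estimate of the score function. We only assume the following.

ASSUMPTION C  The parameter $\theta_0$ is an interior point of a known compact set $\Theta\subset(0,\infty)^3$.

A *candidate* is a pair $(\theta,\tilde m_1)$ with $\theta\in\Theta$ and $\tilde m_1>0$. Running (2.2) from $\tilde m_1$ gives fitted values $\tilde m_t$ and slopes $\tilde B_t=\beta-2a(z_t-\tilde m_t)$. The candidate *survives* if

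$$\max_{t\le n+1}\tilde m_t\le R_n=\exp\{(\log n)^{3/2}\}.$$

Consider the increasing grids

$$\mathcal C_k=2^{-k}\mathbb Z^4\cap(\Theta\times(0,2^k]).$$

Take the first $\mathcal C_k$ that contains a survivor, and let $\hat\theta_n$ be the parameter of its lexicographically first survivor. If there is none, use a fixed point of $\Theta$. In words, $\hat\theta_n$ is the simplest parameter for which the filter does not explode.

**Theorem 3.1** *Let Assumptions* A–C *hold.*

(i) *If $\lambda<0$, then for every $\epsilon>0$,*

$$P^n_{\theta_0}\big(|\hat\theta_n-\theta_0|\le\exp\{-(c_*-\epsilon)\log^2n\}\big)\to1.$$

(ii) *If $\lambda=0$, then*

$$\lim_{\epsilon\downarrow0}\liminf_{n\to\infty}P^n_{\theta_0}\big(|\hat\theta_n-\theta_0|\le e^{-\epsilon\sqrt n}\big)=1.$$

So $\hat\theta_n$ is adaptive on the logarithmic scale. For $\lambda<0$ it attains the constant $c_*$, which depends on $f$. In DK(1997), adaptivity is relative to a model in which the location and scale of $f$ remain unknown. Here the comparison is with $f$ completely known.

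For $\lambda>0$ we use another feature of the filter. As a function of $m_t$, the right-hand side of (2.2) has minimum

$$\delta+\beta z_t-\beta^2/(4a). \tag{3.1}$$

At $\theta_0$ this observable quantity is within $\epsilon$ of $m_{t+1}$ with probability of order $\epsilon^{1/2}$. A subsequent burst of volatility reveals the coincidence.

Fix $\eta\in(0,1)$, and put $j_n=\lceil(\log n)^{2/3}\rceil$ and $U_n=\exp\{(\log n)^{3/4}\}$. Given $\theta$ and $t$, restart the filter with $\tilde m_{t+1}$ equal to (3.1). We say that $\theta$ has a *hit* at $t$ if $z_{t+1},z_{t+2}\le-1$ and, for some $4\le i\le j_n$,

$$0<\tilde m_{t+s}\le U_n\quad(1\le s\le i),\qquad \prod_{s=3}^{i-1}|\tilde B_{t+s}|\ge n^{2-\eta/2}. \tag{3.2}$$

Count the hits at those $t\le n-j_n$ that are positive multiples of $\lceil2\log^2n\rceil$. Let $\check\theta_n$ maximize this count over $\Theta\cap n^{-5}\mathbb Z^3$.

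**Theorem 3.2** *Under Assumptions* A–C, *for every value of $\lambda$,*

$$P^n_{\theta_0}\big(|\check\theta_n-\theta_0|\le n^{-2+\eta}\big)\to1.$$

## 4 Conclusions.

Under Assumptions A–C, the stationary GARCH(1,1) model with a positive linear premium and no intercept can always be estimated faster than at rate $\sqrt n$. The number of digits that can be recovered has order $\log^2n$, $\sqrt n$, or $\log n$, according as the filter is invertible, critical, or non-invertible. Knowledge of the innovation density changes none of these orders, nor the leading constant in the invertible case.

We have not determined limit distributions, and for $\lambda>0$ we have found the exact exponent only for normal innovations and a large premium. The results are asymptotic and the estimators are exhaustive searches. They rely on periods in which $|B_t|>1$. If $\alpha_0\delta_0$ is small, such periods may be absent from a sample of realistic size, and we make no claim about the quality of normal approximations there.

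## A Appendix.

Probabilities are taken under $\theta_0$ and $f$. We write $P_t$ and $E_t$ for conditioning on $\mathcal F_t=\sigma(\xi_s:s<t)$, so $h_t$ is $\mathcal F_t$-measurable. The constants $c,C>0$ and $\rho<1$ may change from line to line. They never depend on $n$ or on the candidate, and $n$ is taken large. For Theorem 2.1, let $\Theta$ be a small ball around $\theta_0$.

Put $\zeta=\min(\kappa,1)/4$. Then $E|\xi|^{2\kappa}<\infty$, and $Eh_t^{2\zeta}<\infty$ because $h_t=\sum_{j\ge0}A_{t-1}\cdots A_{t-j}$. Since $h_t\ge1$ and $f$ is bounded,

$$B_t=-2a_0h_t^{1/2}(\xi_t-b_t),\qquad 0<b_t\le C,\qquad \sup_bE|\xi-b|^{-1/2}<\infty, \tag{A.1}$$

with $b_t$ measurable for $\mathcal F_t$. Also $P(f(\xi)\le u)\le2u^{1/2}+P(|\xi|>u^{-1/2})$. Hence, for some $K$, the event

$$\Omega_n=\{h_t,\ h_{t+1},\ |\xi_t|,\ 1/f(\xi_t),\ 1/|B_t|\le n^K\text{ for }1\le t\le n\}$$

has probability tending to one.

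The chain $h_t$ satisfies $E_th_{t+1}^\zeta\le1+e^{\Lambda(\zeta)}h_t^\zeta$. For every $H$, its transition densities from points of $[1,H]$ have a common positive lower bound on an interval. Under these two conditions Harris' theorem [Hairer and Mattingly (2011)] gives

$$|E_t\varphi(h_{t+j})-E\varphi(h_t)|\le C\rho^jh_t^\zeta\quad\text{whenever }|\varphi(h)|\le h^\zeta. \tag{A.2}$$

In particular, given $\mathcal F_t$, the process from time $t+j$ onward is within $C\rho^jh_t^\zeta$ of stationarity in total variation.

For a candidate, put $v=\theta-\theta_0$, $r=|v|$, and $d_t=\tilde m_t-m_t$. Subtracting the two filters gives

$$d_{t+1}=(\beta-2ay_t+ad_t)d_t+v_1+v_2m_t+v_3y_t^2, \tag{A.3}$$

$$d_{t+1}=(B_t+a_0d_t)d_t+v_1+v_2\tilde m_t+v_3(z_t-\tilde m_t)^2. \tag{A.4}$$

The terms involving $v$ are bounded by $Crh_{t+1}$ in (A.3), and by $Cr\tilde m_{t+1}$ in (A.4). On $\Omega_n$, a survivor has $|d_t|\le R_n$ for all $t\le n+1$.

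We first study the products of the slopes.

**Proposition A.1** *Let $F_t=F(h_t,\xi_t)$, where $\sup_{h\ge1}Ee^{\zeta F(h,\xi)}<\infty$ and $EF_t<0$. Then, with probability tending to one, $\sum_{j=s}^tF_j\le C\log n$ for all $1\le s\le t\le n$.*

PROOF: By truncation we may assume that $F$ is bounded below. The variable $\log(h_{t+1}/h_t)=\log(A_t+1/h_t)$ has mean zero, and its conditional mean tends to $E\log A_t<0$ as $h_t\to\infty$. Put $G_t=F_t+N\log(h_{t+1}/h_t)$ with $N$ large. Then $E_tG_t$ is a bounded function of $h_t$, has negative mean, and is at most $-1$ outside some interval $[1,H]$.

Stop at the first entrance into $[1,H]$ and apply (A.2) afterwards. This gives $E_t\sum_{j<k}G_{t+j}\le C-ck$. Fix $k$ such that the bound is at most $-1$. These sums are bounded below and have a uniformly bounded conditional exponential moment. Hence $E_t\exp(u\sum_{j<k}G_{t+j})\le1$ for a small $u>0$, and so $E\exp(u\sum_{j=s}^tG_j)\le C$ for all $s\le t$. Take a union bound over $s$ and $t$, and use $0\le\log h_t\le K\log n$ on $\Omega_n$. □

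Let $S_t=\sum_{j=1}^{t-1}\log|B_j|$ and $D_n^\pm=\max_{1\le s\le t\le n+1}\pm(S_t-S_s)$.

**Proposition A.2** (i) *If $\lambda<0$, then $P(D_n^+\le(c_*+\epsilon)\log^2n)\to1$ for every $\epsilon>0$.*

(ii) *If $\lambda=0$, then $T^{-1/2}S_{1+\lfloor T\cdot\rfloor}$ converges to a Brownian motion with positive variance, also conditionally on any $\mathcal F_1$-event of positive probability. In particular, $D_n^+=O_P(\sqrt n)$.*

(iii) *If $\lambda>0$, then $P(D_n^-\le C\log n)\to1$.*

PROOF: (i) Fix $0<\tau<2\sqrt\Gamma$. Put $X_t=\log(A_t+e^{-L})$, $\Lambda_L(s)=\log Ee^{sX_t}$, and $\Gamma_L=-\int_0^\kappa\Lambda_L$. Choose $L$ so large that $EX_t<0$ and $\tau^2<4\Gamma_L$. Let $W_t$ be the stationary solution of $W_{t+1}=(W_t+X_t)^+$. Iteration from the remote past shows that $\log h_t\le L+W_t$.

For $N\ge0$, Proposition A.1 applies to

$$F_t=\log|B_t|-\tfrac12(\log h_t-L-N)^++\tfrac12|\lambda|.$$

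Since $\log|B_t|\le F_t+\frac12\{(W_t-N)^+-|\lambda|\}$, it remains to bound sums of the term in braces.

The zeros of $W$ cut time into i.i.d. cycles. A cycle with $k$ positive values has area $\sum_{j\le k}(k+1-j)X_j$, with time counted from its start. Chernoff's bound with parameter $\kappa/k$ shows that the area $Y^0$ of a cycle satisfies

$$P(Y^0>x)\le\sum_{k\ge1}\exp\Big\{-\frac{\kappa x}k+\sum_{j\le k}\Lambda_L(\kappa j/k)\Big\}\le C\sum_{k\ge1}\exp\Big\{-\frac{\kappa x}k-\frac{k\Gamma_L}\kappa\Big\}.$$

This is $O(e^{-2\sqrt{\Gamma'x}})$ for each $0<\Gamma'<\Gamma_L$. Hence $E(1+Y^0)e^{\tau\sqrt{Y^0}}<\infty$.

Let $Y_i$ be the sum of $(W_t-N)^+$ over cycle $i$, and choose $N$ such that $EY_i<|\lambda|$. Put $x_n=\tau^{-2}\log^2n$ and $u_n=\tau^2/\log n$. Then $nP(Y_i>x_n)\to0$ and $u_n(Y_i\wedge x_n)\le\tau\sqrt{Y_i}$. By dominated convergence, $u_n^{-1}(Ee^{u_n(Y_i\wedge x_n)}-1)\to EY_i$. So eventually

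$$E\exp\{u_n(Y_i\wedge x_n-|\lambda|)\}\le1.$$

By the maximal inequality, all sums of consecutive terms $Y_i\wedge x_n-|\lambda|$ starting at some $i\le n$ are at most $(1+\epsilon)x_n$, except with probability $ne^{-(1+\epsilon)u_nx_n}=n^{-\epsilon}$.

The sum of $(W_t-N)^+-|\lambda|$ over a time interval is at most the sum of $Y_i-|\lambda|$ over the cycles it meets. The initial incomplete cycle contributes $O_P(1)$. Thus $D_n^+\le(1+\epsilon)x_n/2+O_P(\log n)$. Let $\tau\uparrow2\sqrt\Gamma$ and $\epsilon\downarrow0$.

(ii) By (A.1) and (A.2), $u(h_t)=\sum_{j\ge0}E_t\log|B_{t+j}|$ is well defined and $|u(h)|\le Ch^\zeta$. The variables $\log|B_t|+u(h_{t+1})-u(h_t)$ are stationary, ergodic, square integrable martingale differences. They do not vanish, since $h_{t+1}$ is even in $\xi_t$, $|B_t|$ is not, and $f>0$. Also $\max_{t\le T}|u(h_t)|=o_P(\sqrt T)$.

The martingale invariance principle [Hall and Heyde (1980), Chapter 4] now applies. It requires that the averaged conditional variances converge in probability to a constant and the Lindeberg sums to zero. Both follow from the ergodic theorem, and both persist after conditioning on an $\mathcal F_1$-event.

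(iii) Apply Proposition A.1 to $-\log|B_t|$, using (A.1). □

**Proposition A.3** *Put $K_1=2K+2$. On $\Omega_n$ the following hold.*

(i) *If $\epsilon=n^{K_1}(r+|d_1|)e^{D_n^+}\le n^{-K_1}$, then $\max_{t\le n+1}|d_t|\le\epsilon$.*

(ii) *If $\epsilon=n^{K_1}re^{D_n^-}\le n^{-K_1}$, there is a unique $\tilde m_1$ such that $d_{n+1}=0$ and $\max_{t\le n+1}|d_t|\le\epsilon$.*

*In both cases $\tilde B_t=B_t(1+O(n^{-2}))$, uniformly in $t\le n$.*

PROOF: For $r,|d|\le n^{-K_1}$, the map $d\mapsto(\beta-2ay_t+ad)d$ fixes zero and has derivative $B_t(1+O(n^{-2}))$. At $d=d_t$ this derivative is $\tilde B_t$. The remaining terms in (A.3) are at most $Crn^K$. Forward induction gives $|d_t|\le2e^{D_n^+}(|d_1|+Crn^{K+1})\le\epsilon$. Backward induction from $d_{n+1}=0$, inverting the same monotone maps, gives $|d_t|\le Crn^{K+1}e^{D_n^-}\le\epsilon/2$. These bounds keep both inductions inside $|d|\le n^{-K_1}$. □

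PROOF OF THEOREM 2.1: It suffices to treat a sequence $\theta=\theta_n$ with $r\le r_n$. Use the same innovations before time 0 for both parameters, and condition on them. The two stationary values of $m_0$ then differ by $o(1)$, almost surely. The conditional density of $(m_1,z_1,\dots,z_n)$ is

$$\bar g_\theta(m_1)\prod_{t=1}^n(\delta/m_t)^{1/2}f\big((\delta/m_t)^{1/2}(z_t-m_t)\big), \tag{A.5}$$

where $m_t$ is computed from (2.2) and $\bar g_\theta$ is the density of $\delta+m_0(\beta+\alpha\xi_0^2)$. On $m_1>\delta+\beta m_0$, this last density is positive and jointly continuous in $(\theta,m_0,m_1)$.

Keep $z$ fixed and map $m_1$ to $\tilde m_1$. In cases (i) and (ii) take $\tilde m_1=m_1$. In case (iii) take the value from Proposition A.3(ii). By Propositions A.2 and A.3, on an event of probability tending to one, $r+\max|d_t|$ is below any prescribed power of $1/n$. In case (iii) this is achieved by choosing $\gamma$ large. The residual $\tilde\xi_t=(\delta/\tilde m_t)^{1/2}(z_t-\tilde m_t)$ satisfies

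$$|\tilde\xi_t-\xi_t|+\Big|\log\frac{\delta m_t}{\delta_0\tilde m_t}\Big|\le C(1+|\xi_t|)(r+|d_t|h_t^{-1/2}). \tag{A.6}$$

By Hölder continuity and $f(\xi_t)\ge n^{-K}$, each factor of the product in (A.5) changes by a factor $1+O(n^{-2})$. So the ratio of (A.5) at $(\theta,\tilde m_1)$ to (A.5) at $(\theta_0,m_1)$ tends to one in probability.

In case (iii) the map solves $\tilde m_{n+1}=m_{n+1}$, so its derivative is $\prod_tB_t/\tilde B_t\to1$. It is also injective. Indeed, $\tilde m_1$ and $z$ determine $m_{n+1}$ and the signs of all $B_t$, and $m_t$ is the unique preimage of $m_{t+1}$ at which the slope has the given sign.

In each case, a change of variables on an event of probability $1-o(1)$ gives $P^n_\theta(V)\ge P^n_{\theta_0}(V)-o(1)$, uniformly over Borel sets $V$. This is (2.5). The statement on $T_n$ follows by comparing two parameters at distance $r_n$.

Finally, let $f$ be normal and $\gamma>2$. Put

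$$w_t=\sum_{j=t}^nh_{j+1}\prod_{i=t}^j|B_i|^{-1},\qquad u_t=\frac{w_t}{|B_t|}\le\frac{h_{t+1}}{B_t^2}\sum_{k\ge0}\prod_{i=1}^k\frac{1+A_{t+i}}{|B_{t+i}|}.$$

By (A.1), $E_t\{(1+A_t)/|B_t|\}^{1/2}\le Ca_0^{-1/2}$, with $C$ independent of $\delta_0$. This is less than one for large $\delta_0$. Moreover $h_{t+1}/B_t^2\le C(1+\xi_t^2)/(\xi_t-b_t)^2$. Hence $Eu_t^s\le C$ for each $s<1/2$, and $\sum_{t\le n}u_t=O_P(n^{1/s})$. It follows that $r(\log n)^3\sum_tu_t\to0$ in probability.

Repeat the backward induction on the intervals $|d|\le Crw_t$. Since $c\le(1+|y_t|)/|B_t|\le Cu_t$, the derivatives there are $B_t(1+O(ru_t))$. We obtain $|d_t|\le Crw_t$ and $\prod_t\tilde B_t/B_t\to1$. With probability tending to one, $\max_{t\le n}|\xi_t|\le\log n$. Then (A.6) is $O(ru_t\log^2n)$, and the logarithm of the $t$-th factor in (A.5) changes by $O(ru_t\log^3n)$. The preceding argument applies again. □

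We turn to the estimators. The next result shows that a wrong parameter produces an error $d_t$ that cannot be predicted from $h_t$. Write

$$y_{t-2}=\beta_0^{-1/2}\varrho_t\cos\psi,\qquad y_{t-1}=\varrho_t\sin\psi,\qquad \varrho_t\ge0.$$

Then $m_t=\delta_0(1+\beta_0)+\beta_0^2m_{t-2}+a_0\varrho_t^2$ does not depend on $\psi$. Fix $H\ge2$ such that $N_t=\{m_{t-2}\le H,\ 1\le\varrho_t\le2\}$ has positive probability.

**Proposition A.4** *Let $r>0$, $m_{t-2}\le R$, and $1\le\varrho_t\le R$. For all real $d_{t-2}$ and $b$, and all $\epsilon>0$,*

$$\mathrm{Leb}\{\psi\in[0,2\pi):|d_t-b|\le\epsilon r\}\le CR\epsilon^{1/8}. \tag{A.7}$$

*Consequently, for every measurable $b=b(h_t,\xi_t,\xi_{t+1},\dots)$,*

$$P_{t-2}(N_t,\ |d_t-b|\le\epsilon r)\le C\epsilon^{1/8}. \tag{A.8}$$

PROOF: Take $t=3$. By (A.3), $d_3$ is a trigonometric polynomial in $\psi$ of degree at most 4. Let $\omega$ be its oscillation. We claim that $r\le CR^5\omega$, and may assume $\omega\le1$.

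Comparing $\psi$ with $-\psi$ gives $4a|y_2d_2|\le\omega$. Therefore the quadratic

$$d_2=v_3y_1^2-2ad_1y_1+\{(\beta+ad_1)d_1+v_1+v_2m_1\}$$

is $O(\omega)$ on $|y_1|\le\beta_0^{-1/2}/2$, and so are its coefficients. Hence $v_3$, $d_1$, and $v_1+v_2m_1$ are $O(\omega)$. It follows that $d_3=v_1+v_2m_2+O(R^4\omega)$ for all $\psi$. The oscillation of $m_2$ is at least $a_0/\beta_0$, so $v_2=O(R^4\omega)$ and $v_1=O(R^5\omega)$. This proves the claim.

Now $|d_3-b|$ is the modulus on the unit circle of a polynomial of degree at most 8, and its maximum is at least $\omega/2$. At points of the circle at distance at least $u\le1$ from all roots, it is at least $(u/3)^8$ times that maximum. This gives (A.7). For (A.8), use that $(y_{t-2},y_{t-1})$ has a bounded conditional density, and that $b$ does not depend on $\psi$. □

**Proposition A.5** *Let $0<q<1$ and $\epsilon>0$. For large $n$, every candidate with $r\ge\exp(-q^2c_*\log^2n)$ satisfies*

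$$P(\Omega_n,\ \text{the candidate survives})\le\exp(-n^{1-q-\epsilon}).$$

*This holds for every $\lambda$, and $\tilde m_1$ may be $\mathcal F_1$-measurable.*

PROOF: Given $\mathcal F_t$, we have $d_{t+1}=p(\xi_t)$ for a polynomial $p$ of degree at most 2 with $p'(0)=-2ah_t^{1/2}d_t$. Let $u\le1$. If $|x|\le1/u$ and $x$ is at distance at least $u$ from the roots of $p$, then

$$|p'(0)|\le|p'(x)|+|x||p''|\le4u^{-3}|p(x)|.$$

Hence

$$P_t\big(|d_{t+1}|<cu^3h_t^{1/2}|d_t|\big)\le Cu^\zeta. \tag{A.9}$$

Let $T=\lfloor(q+\epsilon/4)\kappa\log n/(2\Gamma)\rfloor$ and $0<\kappa'<\kappa$. Under a new law $P^*$, let $\xi_{t+j}$, $0\le j<T$, be independent with densities proportional to $(\beta_0+\alpha_0x^2)^{s_j}f(x)$, where $s_j=\kappa'(T-1-j)/T$. Put

$$Z=\sum_{j<T}(T-1-j)\log A_{t+j}\le\sum_{j<T}\log h_{t+j}.$$

Then $\log(dP^*/dP_t)=\kappa'Z/T-\sum_j\Lambda(s_j)$, and $Z$ has variance $O(T^3)$ under $P^*$. So, in $P^*$-probability,

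$$\frac Z{T^2}\to\frac1{\kappa'^2}\int_0^{\kappa'}s\Lambda'(s)\,ds,\qquad \frac1T\log\frac{dP^*}{dP_t}\to\frac1{\kappa'}\int_0^{\kappa'}\{s\Lambda'(s)-\Lambda(s)\}\,ds.$$

As $\kappa'\uparrow\kappa$, these limits tend to $\Gamma/\kappa^2$ and $2\Gamma/\kappa$. Fix $\kappa'$ so close to $\kappa$ that, with $P^*$-probability tending to one,

$$Z/2\ge(q+\epsilon/8)^2c_*\log^2n,\qquad dP^*/dP_t\le n^{q+\epsilon/2}.$$

By Hölder's inequality with exponent $\kappa/\kappa'$, (A.9) holds under $P^*$ with a smaller positive power of $u$ on the right. Use it at all $T$ steps with $u=\exp(-\sqrt{\log n})$. With $P_t$-probability at least $\frac12n^{-q-\epsilon/2}$, we get

$$|d_{t+T}|\ge|d_t|\exp\{(q+\epsilon/8)^2c_*\log^2n-C(\log n)^{3/2}\}.$$

Cut time into blocks of length $\lceil2\log^2n\rceil$. Suppose a block starts at $t_0$ with $h_{t_0}\le n^K$, and put $t=t_0+\lceil\log^2n\rceil+2$. By (A.2), and (A.8) with $b=0$, we have $P_{t_0}(|d_t|\ge cr)\ge c$. Hence $|d_{t+T}|>R_n$ with $P_{t_0}$-probability at least $cn^{-q-\epsilon/2}$. Multiplying the complementary bounds over the blocks proves the proposition. □

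In the critical case we must also control the steps at which the quadratic term reduces the error. Put

$$\pi_t=\log^+\big(|B_t|/|B_t+a_0d_t|\big).$$

Fix $K_0$ such that $\alpha_0K_0^2\ge e$ and $aK_0\ge1$ on $\Theta$.

**Proposition A.6** *For large $n$, every candidate, and every $\ell\ge\sqrt n$,*

$$P\Big(\text{the candidate survives},\ \sum_{t\le n}\pi_t>C\ell\Big)\le ne^{-\ell}.$$

PROOF: We have $e^{\zeta\pi_t}\le1+|a_0d_t|^\zeta|B_t+a_0d_t|^{-\zeta}$, so $E_te^{\zeta\pi_t}\le1+C|d_t|^\zeta$ by (A.1). The ratio defining $\pi_t$ has the form $|\xi_t-b_t|/|\xi_t-b_t'|$, so Cauchy-Schwarz also gives $E_te^{\zeta\pi_t}\le C$. With $L_t=\sum_{s\le t}\min(1,|d_s|)^\zeta$, the process $\exp(\zeta\sum_{s\le t}\pi_s-CL_t)$ is therefore a supermartingale. Except with probability $e^{-\ell}$,

$$\zeta\sum_{t\le n}\pi_t\le CL_n+\ell.$$

It remains to bound $L_n$. Fix an integer $x\ge1$. At a time $t$ with $|d_t|\ge e^{-x}$ we start a *trial*, which has two stages.

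The first stage has $k_x=\lceil C\sqrt x\rceil\ge2$ steps. Step $s$ succeeds if $K_0\le|\xi_s|\le K_0+1$ and $|d_{s+1}|\ge h_s^{1/2}|d_s|$. A quadratic satisfies $\max\{|p(u)|,|p(-u)|\}\ge|up'(0)|$, so each step succeeds with conditional probability at least $c$. After $k$ successes,

$$|d_{t+k}|\ge e^{-x+k(k-1)/4}h_t^{k/2},\qquad h_{t+k}\le C^kh_t.$$

Given a large constant $g_0>\delta_0$, choose the constant in $k_x$ so that the stage ends with $|d|/h\ge g_0$. Since $d>-\delta_0h$, it ends with $\tilde m/h\ge g_0$.

In the second stage put $g_i=g_0^{(3/2)^i}$. Step $i=0,1,\dots$ succeeds if its innovation satisfies $|\xi_s|\le g_i^{1/8}$. If $\tilde m_s/h_s\ge g_i$, success implies

$$\frac{\tilde m_{s+1}}{h_{s+1}}\ge\frac{a(g_i-\delta_0-|\xi_s|)^2}{2+\alpha_0\xi_s^2}\ge g_{i+1}.$$

Step $i$ fails with conditional probability at most $e^{-i}/4$. Both statements hold for $g_0$ large enough.

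Let $\tau$ be the number of steps up to and including the first failure. Then $P_t(\tau=\infty)\ge e^{-C\sqrt x}$ and $P_t(\tau=k_x+i+1)\le e^{-i}$. For $u_x=e^{-C'\sqrt x}$ with $C'$ large,

$$E_t[e^{u_x\tau}1_{\{\tau<\infty\}}]\le1-e^{-C\sqrt x}+Cu_xk_x\le1.$$

Start trials successively, each at the first eligible time after the preceding failure. They cover all times with $|d_t|\ge e^{-x}$. By the maximal inequality for the products of $e^{u_x\tau}1_{\{\tau<\infty\}}$, the failed trials have total length at most $\ell/u_x$, except with probability $e^{-\ell}$. For a survivor, a trial still running at time $n$ has lasted at most $k_x+\log n$ steps, because $g_i\le R_n$. Hence

$$\nu_x=\#\{t\le n:|d_t|\ge e^{-x}\}\le C\ell e^{C\sqrt x}.$$

Apply this for $x\le\lceil\zeta^{-1}\log n\rceil$ to obtain $L_n\le1+\sum_xe^{-\zeta(x-1)}\nu_x\le C\ell$. □

PROOF OF THEOREM 3.1: The grid $\mathcal C_k$ has at most $C2^{5k}$ points. If it contains a survivor, then $\hat\theta_n$ is the parameter of one of its survivors.

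(i) Take $k=\lceil\log^3n\rceil$. By Propositions A.2(i) and A.3(i), the grid point nearest to $(\theta_0,m_1)$ survives with probability tending to one. Fix $q<1$. By Proposition A.5 and a union bound, with probability tending to one no grid point with $r\ge\exp(-q^2c_*\log^2n)$ survives. This proves (i).

(ii) Take $k=\lceil M\sqrt n\rceil$. By Propositions A.2(ii) and A.3(i), the upper limit of the probability that $\mathcal C_k$ has no survivor tends to zero as $M\to\infty$. Proposition A.5 with $q=1/4$ and a union bound eliminate all grid points with $r\ge\exp(-c_*\log^2n/16)$. Every other grid point with $r>e^{-\epsilon\sqrt n}$ satisfies

$$e^{-2x}\le r\le e^{-x},\qquad c_*\log^2n/32\le x\le\epsilon\sqrt n,$$

for some power of two $x$. Below, $\epsilon$ is small and the constants do not depend on $\epsilon$ or $M$.

For each such $x$, cut time into $J=\lfloor n/(3x^2)\rfloor$ blocks of length $3x^2$. In a block starting at $t_0$, put $t_i=t_0+ix^2$. Call the block *rising* if $N_{t_1}$ occurs and

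$$S_{t_2}-S_{t_1}\ge4x,\qquad S_{t_3}-S_{t_2}\ge x,\qquad S_t-S_s\ge-x/10\quad(t_1\le s\le t\le t_3).$$

By (A.2) and Proposition A.2(ii), this has $P_{t_0}$-probability at least some $p_0>0$ whenever $h_{t_0}\le n^K$. So on $\Omega_n$ at least $p_0J/2$ blocks are rising, except with probability $e^{-cJ}$. Summed over $x$, these exceptional probabilities are at most $Ce^{-c/\epsilon^2}$. The exceptional events do not involve the candidate.

Now fix a candidate. Call a rising block *quiet* if $|d_t|\le e^{-x/5}$ for $t_1\le t\le t_2$. Given $(h_{t_1},\xi_{t_1},\xi_{t_1+1},\dots)$, consider two solutions $d,d'$ of (A.3) obeying this bound. In a rising block $|B_t|\ge e^{-x/10}$, so at each step their difference is multiplied by

$$\beta-2ay_t+a(d_t+d_t')=B_t(1+O(e^{-x/10})).$$

Their values at $t_1$ therefore differ by at most $e^{-4x}\le e^{-2x}r$. By (A.8), a block is quiet with condit$\phantom{}$ional probability at most $Ce^{-x/4}$. The probability of $p_0J/4$ or more quiet blocks is at most

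$$2^J(Ce^{-x/4})^{p_0J/4}\le e^{-cxJ}\le e^{-c\sqrt n/\epsilon}.$$

Next consider a rising block that is not quiet, say $|d_{t'}|>e^{-x/5}$ with $t_1\le t'\le t_2$. We claim that on $\Omega_n$ a survivor has $\sum_{t_1\le t<t_3}\pi_t>x/10$. Otherwise $w_t=\prod_{s=t'}^{t-1}|B_s|e^{-\pi_s}$ satisfies $w_t\ge e^{-x/5}$ for $t'\le t\le t_3$, and $w_{t_3}\ge e^{4x/5}$. By (A.4),

$$|d_{t+1}|\ge|B_t|e^{-\pi_t}|d_t|-CrR_n.$$

Since $\log R_n=o(x)$, iteration gives

$$|d_{t_3}|\ge w_{t_3}\big(e^{-x/5}-Cx^2R_ne^{-4x/5}\big)\ge\tfrac12e^{3x/5}>R_n,$$

a contradiction.

Outside the exceptional events, a survivor with fewer than $p_0J/4$ quiet blocks thus has $\sum_t\pi_t\ge p_0Jx/40\ge c\sqrt n/\epsilon$. By Proposition A.6 this has probability at most $ne^{-c\sqrt n/\epsilon}$. For $\epsilon\le c/M$, the union bound over $\mathcal C_k$ tends to zero. Let $n\to\infty$, then $\epsilon\downarrow0$, and then $M\to\infty$. □

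PROOF OF THEOREM 3.2: Put $\epsilon=n^{-2+\eta/2}$, $U=U_n$, and $y^*=\beta_0/(2a_0)$. Note that $C^{j_n}=o(U)$ and $U=n^{o(1)}$. We bound the probability of a hit at time 0, first from below and then from above.

*A parameter near the truth.* Let $r\le Cn^{-5}$, and consider the event

$$m_0\le H,\quad|y_0-y^*|\le\epsilon^{1/2}/U,\quad z_1,z_2\in[-2,-1],\quad\xi_s\in[K_0,K_0+1]\ \ (3\le s<j_n).$$

Its probability is at least $\epsilon^{1/2}n^{-o(1)}$. On this event,

$$d_1=-a_0(y_0-y^*)^2+O(r)=O(\epsilon/U^2).$$

Also $m_s=o(U)$ for $s\le j_n$, $B_1,B_2\in[\beta_0,C]$, and $e^{(s-3)/2}\le|B_s|\le U$ for $3\le s<j_n$.

Since $j_n^2/\log n\to\infty$, there is a first $i\le j_n$ with $\prod_{s=3}^{i-1}|B_s|\ge2/\epsilon$. This product is at most $2U/\epsilon$. Forward induction in (A.3) gives $|d_s|\le C/U$ for $s\le i$, and $\tilde B_s=B_s(1+O(1/U))$ for $s<i$. So (3.2) holds, and

$$P(\text{hit at }0)\ge\epsilon^{1/2}n^{-o(1)}. \tag{A.10}$$

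*A distant parameter.* We show that

$$P(\text{hit at }0,\ m_3\le U^2)\le n^{o(1)}\epsilon^{1/2}(\epsilon/r)^{1/16}. \tag{A.11}$$

Given $z_3,z_4,\dots$, the value $\tilde m_i$ is a polynomial in $\tilde m_3$ of degree $2^{i-3}$, with derivative $\prod_{s=3}^{i-1}\tilde B_s$. By (3.2), a hit confines $d_3$ to a union of at most $Cj_n2^{j_n}=n^{o(1)}$ intervals of length at most $U\epsilon$. These intervals depend only on $(h_3,\xi_3,\xi_4,\dots)$. It suffices to treat one of them.

The stationary density of $m_t$ is bounded, by the polar representation preceding Proposition A.4. Hence $(m_1,y_0,\varrho_3^2,\psi)$ has a bounded density. On the event in (A.11) we have $m_1,\varrho_3^2\le CU^2$, and $\varrho_3\ge1$ because $y_2\le z_2\le-1$. Fix $m_1$, $\varrho_3$, and the innovations from time 3 onward. This fixes the interval. Substituting $z_0=y_0+(m_1-\delta_0-a_0y_0^2)/\beta_0$ in (3.1) gives

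$$d_1=\text{const}-(\beta a_0/\beta_0)(y_0-y^*)^2.$$

By (A.7), the admissible pairs $(y_0,\psi)$ with $|y_0-y^*|\le u$ have measure at most $U^Cu(\epsilon/r)^{1/8}$.

For the other pairs fix $\psi$, and hence $z_1,z_2\le-1$. Wherever $\tilde m_1>0$, we have $\partial d_3/\partial d_1=\tilde B_1\tilde B_2\ge\beta^2$. So $d_3$ is monotone in $y_0$ on each side of $y^*$, with slope at least $cu$ in absolute value. These pairs have measure at most $CU\epsilon/u$. The choice $u=\epsilon^{1/2}(r/\epsilon)^{1/16}$ proves (A.11).

*Counting hits.* On $\Omega_n$, every hit at $t$ has $m_{t+3}\le U^2$. Indeed, (3.2) implies $|z_{t+s}|\le2U$ and $|\tilde B_{t+s}|\le U$ for $1\le s<i$, so $i-3\ge(\log n)^{1/4}$. If $m_{t+3}>U^2$, then (2.2) gives $m_{t+s+1}\ge m_{t+s}^{3/2}$ for $3\le s<i$. This contradicts $h_{t+i}\le n^K$.

The $n^{1-o(1)}$ windows used by the estimator are separated by at least $\log^2n$ steps. By (A.2), their joint law is within $o(1)$ of that of independent stationary copies. For independent copies the counts are binomial.

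By (A.10), the grid point nearest to $\theta_0$ has expected count at least $n^{\eta/4-o(1)}$. By (A.11), each grid point with $r\ge n^{-2+\eta}$ has an expected number of hits with $m_{t+3}\le U^2$ of at most $n^{\eta/4-\eta/32+o(1)}$. Apply Chernoff's bound at the threshold $n^{\eta/4-\eta/64}$, and take a union bound over the $O(n^{15})$ grid points. With probability tending to one, the nearest point exceeds the threshold and no distant point does. □
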